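# A SHORT CONVERGENCE PROOF FOR THE PRECONDITIONING BLOCK LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Lancaster proved that the $j$-th Ritz value of their preconditioning block Lanczos algorithm decreases to the $j$-th smallest eigenvalue of a symmetric matrix, and that the convergence is asymptotically quadratic. We give a short proof under the assumptions of their analysis: the positive definite preconditioners and their inverses are uniformly bounded, and the inner eigenvalue problems are solved exactly. The proof uses the minimax theorem and one orthogonality relation. It needs no perturbation theory, treats simple and multiple eigenvalues alike, and gives explicit constants.

*Key words:* eigenvalue, block Lanczos method, preconditioning, Ritz residual, quadratic convergence

## 1. Introduction

The Lanczos method can be preconditioned by placing it inside an outer iteration. Given an approximate eigenvalue $\mu$ of a symmetric matrix $A$ and a positive definite matrix $M$, one computes low eigenvectors of the pencil $(A-\mu I,M)$ and uses them to update $\mu$. This idea goes back to Scott [11]. For one vector and an extreme eigenvalue, the preconditioned iteration was analyzed by Knyazev [5, Chapter 4] and by Morgan and Scott [7]. We know the former analysis through the surveys [1, §11.3] and [6], and we claim no novelty for the estimates in that special case. Related methods, which project the original problem onto the whole inner Krylov subspace, were studied by Golub and Ye [3] and by Quillen and Ye [10].

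Dai and Lancaster [2] introduced a block version, the PBL algorithm, for the $j$-th smallest eigenvalue $\lambda_j$, and theirs is the only proof of its convergence that we know. For global convergence they show that the Ritz values have a limit and that the inverses of the preconditioned matrices blow up, and they identify the limit by the law of inertia. For the quadratic rate they appeal to eigenvector perturbation theory to expand the new Ritz vector about an eigenvector of $A$. This is the delicate step. The Ritz vector combines several eigenvectors of the pencil, the preconditioners need not converge, and $\lambda_j$ may be multiple.

The proof given here never compares the Ritz vector with an eigenvector. The new trial subspace is invariant under $M^{-1}(A-\mu I)$, and a Ritz residual is orthogonal to that subspace. Hence *the residual is bounded by a constant times the change in the Ritz value*, and Temple's inequality [12, 4] turns this into quadratic convergence. Global convergence follows from two applications of the minimax theorem. These are the comparisons behind Ostrowski's quantitative law of inertia [8], and the second is essentially inequality (13) of [2].

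Section 2 recalls the algorithm and the assumptions. Section 3 contains the complete proof of Theorems 1 and 2 of [2]. Section 4, which is not needed for that proof, considers early termination of the inner loop and gives two examples.

## 2. Preconditioning Block Lanczos (PBL) Algorithm

Let $A\in\mathbf R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and fix $1\le j\le m\le n$. Norms are Euclidean or spectral.

**PBL Algorithm** [2]. Take any $X^{(0)}\in\mathbf R^{n\times m}$ of rank $m$. For $k=0,1,\dots$, carry out the following steps.

1) Compute the $j$ smallest Ritz values $\mu_1^{(k)}\le\cdots\le\mu_j^{(k)}$ of $A$ on $\operatorname{span}X^{(k)}$. Let $P_k$ hold corresponding orthonormal Ritz vectors.

2) Select a symmetric positive definite preconditioner $M_k=L_kL_k^T$.

3) Put $W_k=L_k^{-1}(A-\mu_j^{(k)}I)L_k^{-T}$.

4) By the block Lanczos method, started from $L_k^TP_k$, compute the $m$ smallest eigenvalues $\theta_1^{(k)}\le\cdots\le\theta_m^{(k)}$ of $W_k$ and a matrix $Y_k$ of corresponding orthonormal eigenvectors.

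5) Put $X^{(k+1)}=L_k^{-T}Y_k$.

As in [2], the matrices $M_k$ and $M_k^{-1}$ are assumed to be uniformly bounded. Equivalently, there are constants $0<a\le b$ with

$$a\,x^Tx\le x^TM_kx\le b\,x^Tx\qquad(x\in\mathbf R^n,\ k\ge0).\tag{1}$$

We write $\kappa=b/a$.

**Remark 2.1.** We call Step 4) *exact* if it returns the stated eigenpairs, with ties broken arbitrarily. The analysis in [2] makes this assumption in its equation (11). Example 4.1 shows that convergence of the inner Ritz pairs alone would not suffice.

**Remark 2.2.** Orthonormalizing the blocks, as in the modified algorithm of [2], changes none of the subspaces and so does not affect what follows.

## 3. Convergence of the PBL Algorithm

The only result we quote is the minimax theorem (see [9]).

**Lemma.** *Let $B$ and $C$ be symmetric of order $n$, with $C$ positive definite, and let $X\in\mathbf R^{n\times p}$ have rank $p\ge j$. The $j$-th smallest eigenvalue of the pencil $(X^TBX,\,X^TCX)$ equals*

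$$\min_{\substack{V\subseteq\operatorname{span}X\\ \dim V=j}}\ \max_{0\ne x\in V}\ \frac{x^TBx}{x^TCx}.$$

In particular, the error $e_k=\mu_j^{(k)}-\lambda_j$ is nonnegative.

We consider one outer step and abbreviate

$$\mu=\mu_j^{(k)},\quad \nu=\mu_j^{(k+1)},\quad M=M_k,\quad Z=X^{(k+1)},\quad \theta_i=\theta_i^{(k)},\quad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_m).$$

When Step 4) is exact, the $\theta_i$ are the $m$ smallest eigenvalues of the pencil $(A-\mu I,M)$, and

$$(A-\mu I)Z=MZ\Theta,\qquad Z^TMZ=I.\tag{2}$$

**Theorem 1.** *Suppose that (1) holds and Step 4) is exact. Then $\mu_j^{(k)}$ decreases monotonically to $\lambda_j$. More precisely,*

$$0\le e_{k+1}\le(1-\kappa^{-1})\,e_k\qquad(k\ge0).$$

*Proof.* On the span of $j$ orthonormal eigenvectors of $A$ belonging to $\lambda_1,\dots,\lambda_j$,

$$x^T(A-\mu I)x\le-e_k\,x^Tx\le-(e_k/b)\,x^TMx.\tag{3}$$

The minimax theorem gives $\theta_j\le-e_k/b\le0$. Therefore, by (2), on the span of the first $j$ columns of $Z$,

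$$x^T(A-\mu I)x\le\theta_j\,x^TMx\le a\theta_j\,x^Tx.\tag{4}$$

The minimax theorem now gives $\nu-\mu\le a\theta_j\le-e_k/\kappa$, as required. ∎

If $\lambda_j=\lambda_n$, then $e_k=0$ for every $k$, since no Ritz value exceeds $\lambda_n$. Otherwise, let $\lambda_j+\gamma$ be the smallest eigenvalue of $A$ strictly greater than $\lambda_j$.

**Theorem 2.** *Suppose that (1) holds and Step 4) is exact. Then $\mu_j^{(k)}$ converges to $\lambda_j$ asymptotically quadratically. More precisely, if $\lambda_j<\lambda_n$, then*

$$e_{k+1}(\gamma-e_{k+1})\le\kappa^2e_k^2\qquad(k\ge0),\tag{5}$$

*and hence $e_{k+1}\le(2\kappa^2/\gamma)\,e_k^2$ for all sufficiently large $k$.*

*Proof.* Let $x\in\operatorname{span}Z$ be a unit Ritz vector for $\nu$. Its residual $r=Ax-\nu x$ is orthogonal to $\operatorname{span}Z$. By (2), this subspace contains

$$M^{-1}(A-\mu I)x=M^{-1}\bigl(r-(\mu-\nu)x\bigr).$$

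Taking the inner product with $r$ and using (1), we obtain

$$\|r\|^2/b\le r^TM^{-1}r=(\mu-\nu)\,r^TM^{-1}x\le(\mu-\nu)\|r\|/a.\tag{6}$$

Thus $\|r\|\le\kappa(\mu-\nu)\le\kappa e_k$.

No eigenvalue of $A$ lies strictly between $\lambda_j$ and $\lambda_j+\gamma$. Since $r\perp x$, this gives Temple's inequality

$$0\le x^T(A-\lambda_jI)\bigl(A-(\lambda_j+\gamma)I\bigr)x=\|r\|^2-e_{k+1}(\gamma-e_{k+1}).\tag{7}$$

This proves (5). By Theorem 1, $e_{k+1}\le\gamma/2$ for all large $k$, and the last assertion follows. ∎

## 4. Implementation and Examples

In practice the inner loop is stopped early. The same argument applies under a block form of the stopping test of Morgan and Scott [7], recalled in [2, Remark 2.1].

**Theorem 3.** *Suppose that (1) holds. In Step 4), let $\Theta$ and $Y_k$ instead contain the $m$ smallest Ritz values, in increasing order, and corresponding orthonormal Ritz vectors of $W_k$, taken from a subspace of dimension at least $m$ that contains the starting block. Assume that, for a fixed $\eta\ge0$ and all $k$,*

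$$R_k=W_kY_k-Y_k\Theta\quad\text{satisfies}\quad\|R_k\|\le\eta\,|\theta_j|.$$

*Then $\mu_j^{(k)}$ decreases to some eigenvalue $\lambda\ge\lambda_j$ of $A$, and*

$$\mu_j^{(k+1)}-\lambda=O\bigl((\mu_j^{(k)}-\lambda)^2\bigr).$$

*If also $\theta_j\le c\,\omega_k$ for a fixed $c>0$ and all $k$, where $\omega_k$ is the $j$-th smallest eigenvalue of $W_k$, then $\lambda=\lambda_j$.*

*Proof.* The quadratic form of $W_k$ is nonpositive on the $j$-dimensional span of $L_k^TP_k$, so $\theta_j\le0$. We still have $Z^TMZ=I$ and $Z^T(A-\mu I)Z=\Theta$. Hence (4) holds, and $\mu-\nu\ge a|\theta_j|$. Thus $\mu_j^{(k)}$ decreases to a limit $\lambda\ge\lambda_j$.

Take $x$ and $r$ as in the proof of Theorem 2 and write $x=Zq$, so that $\|q\|^2=x^TMx\le b$. Now

$$M^{-1}(A-\mu I)Z=Z\Theta+L_k^{-T}R_k,$$

so the equality in (6) acquires the additional term $r^TL_k^{-T}R_kq$. Since $\|L_k^{-T}\|\le a^{-1/2}$, its modulus is at most $\eta\sqrt\kappa\,(\mu-\nu)\|r\|/a$. Consequently

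$$\|r\|\le\kappa\,(1+\eta\sqrt\kappa)\,(\mu-\nu).$$

The right side tends to zero, and $A$ has an eigenvalue within $\|r\|$ of $\nu$. Therefore $\lambda$ is an eigenvalue. If $\lambda=\lambda_n$, the sequence is constant. Otherwise, (7) with $\lambda$ in place of $\lambda_j$, together with $\mu-\nu\le\mu-\lambda$, gives the quadratic rate.

Finally, (3) gives $\omega_k\le-e_k/b$. The additional assumption then yields $\mu-\nu\ge c\,e_k/\kappa$, so $e_k\to0$. ∎

**Remark 4.1.** This test concerns the whole block and scales with $|\theta_j|$. We make no claim about the fixed tolerance on a single Ritz pair used in [2, Section 4].

In both examples, $A=\operatorname{diag}(0,1)$ and $j=m=1$.

**Example 4.1.** Let $M_k=I$ and $X^{(0)}=(0,1)^T$. The Lanczos process stops at once with zero residual, but at the larger eigenvalue of $W_k$. If this pair is accepted, then $\mu_1^{(k)}=1$ for all $k$. So the conclusion $\lambda=\lambda_j$ requires an assumption beyond small inner residuals.

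**Example 4.2.** Let Step 4) be exact, let $e_0>0$, and take

$$M_k^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

For $\mu>0$, the vector $(1,0)^T$ is not an eigenvector of $M^{-1}(A-\mu I)$. With Theorem 1, this gives $0<e_{k+1}<1$ for all $k$. Since $A(A-I)=0$, equality holds in (7), that is, $\|r\|^2=e_{k+1}(1-e_{k+1})$.

Up to sign, $x\to(1,0)^T$ and $r/\|r\|\to(0,1)^T$. The equality in (6) therefore gives $\|r\|/(e_k-e_{k+1})\to1/2$. As $e_{k+1}/e_k\to0$, we obtain $e_{k+1}/e_k^2\to1/4$. The order two in Theorem 2 thus cannot be improved.

## 5. Conclusions

For exact inner solves and uniformly bounded preconditioners and inverses, the convergence theory of the PBL algorithm reduces to four displayed lines. Inequalities (3) and (4) give a global contraction toward $\lambda_j$, while (6) and (7) give the quadratic rate. The constants involve only $\kappa$ and the gap above $\lambda_j$. They do not depend on the block size, the multiplicity of $\lambda_j$, or the eigenvalues below it.
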